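# Dead Ends in the Generation of Completely Unimodal Hypercubes

Claude

*Autonomous unpublished manuscript*

## Abstract

A completely unimodal function on the $n$-cube can be generated from the top down, by giving each next value to a random vertex that creates no second local maximum on any face. We ask when this generator stops. By an example of Hall it may reach a *dead end*, where no vertex qualifies. Products of that example give dead ends with about $1.987^n$ numbered vertices.

Starting from Hall's example, we construct for all large $n$ dead ends with $O(n)$ vertices, which is optimal. More generally, there are dead ends of every size between $cn$ and $2^n-c$, for an absolute constant $c$. Equivalently, the cross-polytope has maximal partial shellings of all these sizes.

We also show that for large $n$ a dead end is the typical outcome, if the next vertex is chosen uniformly or in proportion to its number of numbered neighbors. With probability tending to 1, the numbering becomes impossible to complete after $(1+o(1))n$ of its $2^n$ steps, and the run numbers at most $2^{n-n/\mathrm{polylog}(n)}$ vertices. Repairing it by depth-first backtracking then takes $2^{2^{\Omega(n)}}$ steps.

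## 1 Introduction

In this paper we study the most direct way of producing a random *completely unimodal pseudo-boolean function* (CUPBF), that is, an injective function on the Boolean hypercube with one local maximum on every face. The values $2^n, 2^n-1,\dots,1$ are handed out in decreasing order, each to a random vertex where it creates no second local maximum. We call this the *Top-Down Generator* (TDG). Björklund, Petersson & Vorobyov (2001) used it to obtain test instances for iterative improvement algorithms. Björklund, Sandberg & Vorobyov (2002, Section 8) report that it reached dimension 16, and replace it by a recursive method.

The TDG is attractive because every CUPBF is a possible output. However, nothing in its description guarantees that a suitable next vertex exists. Our question is: *how many values does the generator assign before it stops?* We answer it for the worst case, and show that in high dimension a random run almost never finishes.

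### 1.1 How Early the Generator Can Stop

Completely unimodal numberings of a simple polytope are the shellings of its dual (Williamson Hoke 1988). A run of the TDG is therefore a partial shelling of the cross-polytope. Ziegler (1995) asked whether every such partial shelling can be completed. Hall (2004) found one that cannot, in dimension 12, with 3797 of the 4096 facets. Chalopin, Chepoi, Moran & Warmuth (2022) used this example to refute several claims in learning theory, and obtained further examples by products. The smallest dead ends that products give have about $3797^{n/12}\approx1.987^n$ vertices, and we know of no smaller ones in the literature.

We reduce this from exponential to linear (Theorem 3.3). We then determine the set of possible stopping times up to one constant: it contains every integer from $cn$ to $2^n-c$, and none below $n+1$ (Theorem 4.2).

Shellings can also get stuck on simplicial 4-polytopes (Ziegler 1998) and on skeleta of simplices (Bolognini & Sentinelli 2026). The nearest analogue of Theorem 4.2 is due to Lofano & Newman (2021), who determined the dimensions in which a collapse of a simplex can get stuck.

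### 1.2 What Happens in a Random Run

The existence of dead ends does not imply that a random run meets one. The early part of a run is a sparse, tree-like set that looks nothing like Hall's example. Nevertheless, the outcome is decided there. With probability tending to 1, the first $n$ values can still be extended to a CUPBF, while the first $n+o(n)$ cannot, and the run ends with a vanishing fraction of the cube numbered (Theorem 5.1). The fatal choices are made so early that backtracking needs doubly exponential time to undo them (Theorem 6.1).

We are not aware of an earlier analysis of random shellings of the cross-polytope. The general idea of defeating a random greedy process by many copies of a fixed obstruction is known. Adiprasito, Benedetti & Lutz (2017) use it for random collapses of iterated barycentric subdivisions. Here the process has to create the places for these copies itself.

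Hall's example enters all our constructions as a black box. The constants are very large, and the probabilistic results say nothing about the dimensions in which the TDG has actually been run.

## 2 Preliminaries

### 2.1 Completely Unimodal Functions and Partial Numberings

Let $\mathcal H(n)=\{0,1\}^n$, with the Hamming distance. We write $e_j$ for the $j$-th unit vector and $\oplus$ for addition modulo 2. A *face* is obtained by fixing some coordinates, and a *projection* by deleting some. Subsets of $\mathcal H(n)$ are regarded as induced subgraphs.

**Admissible vertices.** A vertex $v\notin C$ is *admissible* for $C\subseteq\mathcal H(n)$ if

$$\text{for every } u\in C,\ \text{some neighbor of } v \text{ in } C \text{ is closer to } u \text{ than } v \text{ is.}\tag{1}$$

Equivalently, every face that contains $v$ and meets $C$ contains a neighbor of $v$ in $C$. To see this, consider the smallest face containing $u$ and $v$.

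**Partial numberings.** A *partial numbering* is a nonempty sequence of vertices, each admissible for the set of its predecessors. The partial numberings of length $2^n$ are exactly the CUPBFs, listed by decreasing value. A *continuation* of $C$ is a set obtained from $C$ by adding admissible vertices one at a time. A nonempty set is

1. *buildable* if it is the vertex set of a partial numbering,
2. *completable* if the whole cube is a continuation of it,
3. *closed* if no vertex is admissible for it,
4. a *dead end* if it is buildable, closed, and not the whole cube.

All these notions are invariant under the symmetries of the cube.

### 2.2 The Top-Down Generator (TDG)

TDG($n$)
(1) $C\leftarrow\{0\}$; give the vertex $0$ the value $2^n$
(2) **while** some vertex is admissible for $C$
(3) $\quad$ choose an admissible $v$ with probability proportional to $w(v)$
(4) $\quad$ give $v$ the value $2^n-|C|$; $\ C\leftarrow C\cup\{v\}$
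(5) **return** SUCCESS if $C=\mathcal H(n)$, and FAILURE otherwise

**Proviso.** The description by Björklund et al. (2002) leaves the distribution in line 3 open. We treat its two natural readings together. Either the *weight* $w(v)$ is always 1, or it is the number of neighbors of $v$ in $C$.

### 2.3 Useful Lemmas

**Lemma 2.1**

(a) *Listing the cube by increasing distance from a vertex $a$, with ties broken arbitrarily, gives a partial numbering. We call it a* standard numbering from $a$.

(b) *Any two vertices of a buildable set are joined within the set by a shortest path of the cube.*

(c) *No coordinate is constant on a closed set. A dead end in $\mathcal H(n)$ has at least $n+1$ vertices.*

**Proof.** (a) If $u$ precedes $v$, there is a coordinate in which $v$ differs from $a$ and $u$ does not. Flipping it in $v$ gives the neighbor required by (1).

(b) This follows from (1) by induction.

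(c) If coordinate $j$ is constant on $C$ and $u\in C$, then $u\oplus e_j$ is admissible. In a partial numbering each vertex after the first has an earlier neighbor, so it makes at most one more coordinate nonconstant. $\square$

The next two lemmas are versions, for partial numberings, of the inherited orientations of Szabó & Welzl (2001) and the product construction of Schurr & Szabó (2004).

**Lemma 2.2** *Let $v$ be admissible for $C$.*

(a) *If $F$ is a face containing $v$, then $v$ is admissible for $C\cap F$ in $F$.*

(b) *If $\pi$ is a projection, then $\pi(v)$ belongs to $\pi(C)$ or is admissible for it.*

*In particular, if $\pi(C)$ is closed, then all continuations of $C$ have projection $\pi(C)$. A product of closed sets is closed.*

**Proof.** (a) A neighbor of $v$ that is closer to $u\in F$ lies in $F$.

(b) Suppose $\pi(v)\notin\pi(C)$. Then each neighbor of $v$ in $C$ differs from $v$ in a coordinate that $\pi$ retains, so (1) is preserved by $\pi$. $\square$

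**Lemma 2.3 (Stacking)** *Let $z_1,\dots,z_k$ be a partial numbering of $\mathcal H(q)$. Let $A_1,\dots,A_k\subseteq\mathcal H(p)$ be buildable, with $A_i\supseteq A_j$ whenever $i<j$ and $z_i,z_j$ are neighbors. Then $\bigcup_j A_j\times\{z_j\}$ is buildable. In particular, a product of buildable sets is buildable.*

**Proof.** List the fibers $A_j\times\{z_j\}$ one after another, each by a partial numbering of $A_j$. Let $(y,z_i)$ precede $(x,z_j)$. If $i=j$, then (1) holds within the fiber. If $i<j$, some earlier neighbor $z_h$ of $z_j$ is closer to $z_i$, and $(x,z_h)$ is already listed. $\square$

We use two published facts about partial shellings. Their translation into the present language is Proposition 4.3 of Chalopin et al. (2022).

**Lemma 2.4 (Chalopin et al. 2022, Proposition 4.1 and Lemma 4.2)** *If $C$ is buildable and $v\notin C$, then the smallest face containing $v$ and all its neighbors in $C$ lies in $C\cup\{v\}$.* $\square$

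**Lemma 2.5 (Hall 2004; see Chalopin et al. 2022, Section 4.1)** *There is a dead end $\Gamma\subset\mathcal H(12)$.* $\square$

After a translation we may assume $0\notin\Gamma$. Finally, we need Chernoff bounds for dependent trials (Freedman 1973).

**Lemma 2.6** *Let $\xi_1,\dots,\xi_N$ be 0-1 random variables, and let $q_t$ be the probability that $\xi_t=1$ given the past. For every $\mu>0$,*

$$\Pr\Big[\sum\xi_t\ge2\mu,\ \sum q_t\le\mu\Big]\le e^{-\mu/3},\qquad \Pr\Big[\sum\xi_t\le\mu/2,\ \sum q_t\ge\mu\Big]\le e^{-\mu/8}.$$

**Proof.** The variable $\exp\big(\lambda\sum\xi_t-(e^\lambda-1)\sum q_t\big)$ has expectation at most 1. Apply Markov's inequality with $\lambda=\pm\ln2$. $\square$

## 3 Dead Ends of Linear Size

Products multiply sizes. To make sizes add, we arrange cubes of constant dimension in a chain. Each cube is tied to its predecessor along one dead end and to its successor along another. If these two dead ends are disjoint, then cubes that are not consecutive cannot interact.

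Hall's dead end fills more than half of its cube, so any two copies of it meet. The first step is to get around this.

**Lemma 3.1** *For $m=12+2^{12}$ there are disjoint dead ends $L,R\subset\mathcal H(m)$ of equal size.*

**Proof.** Write a vertex as $(x,z)$, where $x\in\mathcal H(12)$ and $z$ has one coordinate $z_a$ for every $a\in\mathcal H(12)$. By stacking, the set

$$\big(\mathcal H(12)\times\{0\}\big)\ \cup\ \bigcup_{a}\,(\Gamma\oplus a)\times\{e_a\}$$

is buildable. Add admissible vertices until none is left, and call the result $L$.

The projection of the displayed set to the coordinates $(x,z_a)$ is $(\mathcal H(12)\times\{0\})\cup((\Gamma\oplus a)\times\{1\})$. This is closed by Lemma 2.2(a), so it is also the projection of $L$. Hence, in $L$, the equation $z_a=1$ implies $x\in\Gamma\oplus a$, and in particular $x\ne a$. Thus every $(x,z)\in L$ has $z_x=0$, and $L$ is a dead end.

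Let $R$ be obtained from $L$ by complementing all the $z$-coordinates. Every $(x,z)\in R$ has $z_x=1$. $\square$

We fix $m$, $L$, and $R$ for this section and the next.

**Lemma 3.2** *Let $R_0\subseteq B\subseteq\mathcal H(k)$ be two buildable closed sets, and let $q\ge1$. Then $\mathcal H(k+qm)$ contains a buildable closed set of size*

$$|B|+q(2^m-1)+(|R_0|-1)(|L|-1)+(q-1)(|L|-1)^2.\tag{2}$$

**Proof.** Write a vertex in blocks as $(x_0,\dots,x_q)$, with $x_0\in\mathcal H(k)$ and $x_i\in\mathcal H(m)$ for $i\ge1$. Put $B_0=B$, and put $B_i=\mathcal H(m)$ and $R_i=R$ for $i\ge1$. Fix partial numberings of $L$ and of each $R_i$, and call their first vertices $\alpha$ and $\omega_i$. For $1\le i\le q$ let

$$P_i=(B_{i-1}\times\{\alpha\})\ \cup\ (R_{i-1}\times L)\ \cup\ (\{\omega_{i-1}\}\times\mathcal H(m)).$$

Let $C$ consist of the vertices with $(x_{i-1},x_i)\in P_i$ for all $i$.

*The size of $C$.* Define

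$$S_i=\{(\omega_0,\dots,\omega_{i-1},x,\alpha,\dots,\alpha):x\in B_i\}\qquad(0\le i\le q),$$

$$U_i=\{(\omega_0,\dots,\omega_{i-2},x,y,\alpha,\dots,\alpha):x\in R_{i-1}\setminus\{\omega_{i-1}\},\ y\in L\setminus\{\alpha\}\}\qquad(1\le i\le q).$$

These sets lie in $C$. Conversely, take a vertex of $C\setminus S_0$, and let $i\ge1$ be the last index with $x_i\ne\alpha$. Then $x_{i-1}\in R_{i-1}$. Whenever $j\ge1$ and $x_j\in R$, we have $x_j\notin L$, which forces $x_{j-1}=\omega_{j-1}$. Hence $x_j=\omega_j$ for all $j\le i-2$, and the vertex lies in $S_i$ or $U_i$.

For $i\ge1$, the set $S_i$ meets $S_0\cup\dots\cup S_{i-1}$ in exactly one vertex, the one with $x=\alpha$. The set $U_i$ is disjoint from all the others, because their vertices have $x_{i-1}=\omega_{i-1}$ or $x_i=\alpha$. This gives (2).

*$C$ is buildable.* List $S_0$ by a partial numbering of $B$. For $i=1,\dots,q$, list the new vertices of $S_i$ by a standard numbering from $\alpha$. When the vertex with block $x$ is added, the $i$-th block of every listed vertex precedes $x$ in that numbering. So (1) holds with a neighbor in $S_i$.

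Next list each $U_i$ in lexicographic order of $(x,y)$, using the fixed numberings of $R_{i-1}$ and $L$. Let $u$ be listed before the vertex given by $(x,y)$. Then $u_{i-1}$ is a vertex of $R_{i-1}$ preceding $x$, or $u_i$ is a vertex of $L$ preceding $y$. Indeed, for $u\in U_i$ this is the lexicographic order, and otherwise $u_{i-1}=\omega_{i-1}$ or $u_i=\alpha$.

In the first case replace $x$ by an earlier neighbor in $R_{i-1}$ that is closer to $u_{i-1}$. In the second case replace $y$ similarly. The resulting vertex lies in $S_i$, in $S_{i-1}$, or earlier in $U_i$. So (1) holds.

*$C$ is closed.* The projection of $C$ to blocks $i-1$ and $i$ is $P_i$. By Lemma 2.2(b) and the definition of $C$, it suffices to show that each $P_i$ is closed. Suppose that $(x,y)$ is admissible for $P_i$, and write $\omega=\omega_{i-1}$.

The projection of $P_i$ to the first block is the closed set $B_{i-1}$, so $x\in B_{i-1}$. Since $(x,y)\notin P_i$, we get $y\neq\alpha$ and $x\ne\omega$. If $x\in R_{i-1}$, the fiber of $P_i$ over $x$ is the closed set $L$, contradicting Lemma 2.2(a). If $y\in L$, the fiber over $y$ is the closed set $R_{i-1}$, again a contradiction. So $x\notin R_{i-1}$ and $y\notin L$. The only possible neighbors of $(x,y)$ in $P_i$ are then $(\omega,y)$ and $(x,\alpha)$.

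By Lemma 2.1(c), some $x^*\in R_{i-1}$ agrees with $x$ in a coordinate where $x$ differs from $\omega$. Likewise, some $y^*\in L$ agrees with $y$ in a coordinate where $y$ differs from $\alpha$. No neighbor of $(x,y)$ in $P_i$ is closer to $(x^*,y^*)\in P_i$. This contradicts (1). $\square$

**Theorem 3.3** *For sufficiently large $n$, the smallest dead end in $\mathcal H(n)$ has $\Theta(n)$ vertices.*

**Proof.** The lower bound is Lemma 2.1(c). For the upper bound write $n=k+qm$ with $0\le k<m$, and apply Lemma 3.2 with $R_0=B=\mathcal H(k)$. Since $|L|\le2^{m-1}$, the size (2) is at most $4^mq$. For large $n$ this is less than $2^n$. $\square$

**Remark.** Buildable sets are *ample* concept classes, and ample classes have the property in Lemma 2.1(b) (Chalopin et al. 2022, Proposition 4.1 and Theorem 3.2). So a dead end is an ample class to which no single concept can be added without destroying ampleness. In the chain, every vertex has $x_i=\omega_i$ or $x_j=\alpha$ whenever $j\ge i+2$, so a shattered set of coordinates lies within two consecutive blocks. Hence there are such classes of size $O(n)$ and VC-dimension at most $2m$, for all large $n$.

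## 4 Dead Ends of Prescribed Size

The first block of the chain may be arbitrarily large, and $|B|$ enters (2) with coefficient 1. To obtain all sizes it is therefore enough to adjust $|B|$ while $R_0$ stays fixed and sparse.

**Lemma 4.1** *For every $0<\delta<1/4$ there is a constant $c_0$ with the following property. For each $k\ge c_0$ there is a dead end $R_0\subset\mathcal H(k)$ with $|R_0|\le\delta2^k$, such that every integer $N$ with $2\delta2^k\le N\le2^k-c_0$ is the size of a dead end containing $R_0$.*

**Proof.** A sufficiently high power of $\Gamma$ is a dead end $A\subset\mathcal H(p)$ with $|A|\le\delta2^p$. Let $\bar A$ be its complement, put $\kappa=|\bar A|$, and fix $a\in\bar A$. Consider the nested sets

$$E_0=\mathcal H(2p),\quad E_1=E_0\setminus(\bar A\times\{a\}),\quad E_2=E_1\setminus(\{a\}\times\bar A),\quad E_3=A\times A.$$

They miss $0$, $\kappa$, $2\kappa-1$, and $\lambda$ vertices respectively, where $\lambda\ge(1-\delta)4^p$.

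All four are closed. For $E_1$ and $E_2$, each missing vertex lies in a face that meets the set in a copy of $A$, so Lemma 2.2(a) applies.

All four are also buildable. For $E_1$ and $E_2$, stack over a standard numbering of the second factor that ends in $a$, with fiber $A$ over $a$. Taking all other fibers equal to $\mathcal H(p)$ gives $E_1$. Taking them equal to $\mathcal H(p)\setminus\{a\}$ gives $E_2\setminus(\{a\}\times A)$. Now append the vertices $(a,y)$ along a partial numbering of $A$. For an earlier vertex with first block $a$, condition (1) follows from that numbering. For any other it holds because all $(x,y)$ with $x\ne a$ are present.

Let $R_0=E_3\times\mathcal H(k-2p)$. Over a standard numbering of $\mathcal H(k-2p)$, stack copies of $E_0$, followed by $i_1$ copies of $E_1$, $i_2$ copies of $E_2$, and $i_3$ copies of $E_3$. The result is buildable, is closed by Lemma 2.2(a), and contains $R_0$. It misses $i_1\kappa+i_2(2\kappa-1)+i_3\lambda$ vertices. We must make this number equal to $M=2^k-N$, subject to $i_1+i_2+i_3\le2^{k-2p}$.

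Take $c_0\ge2\kappa^2$ and $i_3=\lfloor(M-2\kappa^2)/\lambda\rfloor$. The remainder $M-i_3\lambda$ lies between $2\kappa^2$ and $2\kappa^2+\lambda$. Since $\kappa$ and $2\kappa-1$ are coprime, it equals $i_1\kappa+i_2(2\kappa-1)$ for some integers $i_1,i_2\ge0$. Finally,

$$i_3\le\frac{(1-2\delta)2^k}{(1-\delta)4^p}\le(1-\delta)2^{k-2p},\qquad i_1+i_2\le2\kappa^2+\lambda\le\delta2^{k-2p},$$

where the last inequality holds if $c_0$ is large enough. $\square$

**Theorem 4.2** *There is a constant $c$ such that, for all positive integers $n$ and $N$ with $cn\le N\le2^n-c$, the cube $\mathcal H(n)$ contains a dead end with exactly $N$ vertices.*

**Proof.** Apply Lemma 4.1 with $\delta=2^{-2m-3}$, and let $c=\max(4^{m+1},2^{c_0})$. The hypothesis implies $n\ge c_0$. If $N\ge2^{n-m-1}$, the lemma with $k=n$ gives the result.

Otherwise choose $k\equiv n\pmod m$ with $2^{k-m-1}\le N<2^{k-1}$. Then $c_0\le k<n$, so $n=k+qm$ with $q\ge1$. Take $R_0\subset\mathcal H(k)$ from the lemma, and let $X$ be the sum of the terms of (2) other than $|B|$. Then

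$$0\le X\le4^mn+\delta2^{k+m}\le N/4+N/4.$$

Hence $2\delta2^k\le N-X\le2^k-c_0$. Choose a dead end $B\supseteq R_0$ of size $N-X$ and apply Lemma 3.2. $\square$

## 5 Random Runs of the TDG

Let $C_t$ be the set of the first $t$ vertices numbered by the TDG. *Step $t$* leads from $C_t$ to $C_{t+1}$.

**Theorem 5.1** *There are constants $\beta,\gamma>0$ such that the following hold as $n\to\infty$, for either choice of weights.*

(a) *With probability $1-O((\ln n)^{11}/n)$, the set $C_n$ is completable.*

(b) *With probability $1-e^{-\Omega(n^\gamma)}$, some $C_t$ with $t\le n+n^{1-\gamma}$ is not completable. In particular, the TDG succeeds with probability at most $e^{-\Omega(n^\gamma)}$.*

(c) *With probability $1-e^{-\Omega(\ln^2n)}$, the TDG stops in a dead end with at most $2^{\,n-n/(\ln n)^\beta}$ vertices.*

The idea is as follows. For about $n$ steps the TDG mostly grows a tree, using a new direction for each edge. This leaves linearly many stars whose directions occur nowhere else. When the new directions run out, the TDG starts to fill in the faces spanned by these stars, and some of the faces become dead ends. By Lemma 2.2 the damage is permanent.

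### 5.1 Sprouts and Fillers

A direction (coordinate) is *fresh* at time $t$ if it is zero on all of $C_t$. Let $r_t$ be the number of fresh directions. Then $r_t\ge n+1-t$. An admissible vertex is a *sprout* if it has one neighbor in $C_t$, and a *filler* if it has more. Let $W_t$ be the total weight of the admissible vertices.

**Lemma 5.2** *The sprouts are the $tr_t$ vertices $u\oplus e_j$ with $u\in C_t$ and $j$ fresh. Fillers are zero in all fresh directions. If $C_t$ has maximum degree at most $\Delta$, then the fillers adjacent to a given $a\in C_t$ have total weight at most $2\Delta^2$, and*

$$tr_t\le W_t\le t(r_t+2\Delta^2).\tag{3}$$

**Proof.** If $v\oplus e_j$ is the only neighbor of $v$ in $C_t$, then (1) says exactly that coordinate $j$ is constant on $C_t$. A vertex with a 1 in a fresh direction has at most one neighbor in $C_t$. This proves the first two claims.

Let $v$ be a filler adjacent to $a$. For each other neighbor $a'\in C_t$ of $v$, Lemma 2.4 gives a path $a,b,a'$ in $C_t$ that forms a square with $v$. The path determines $v$. There are at most $\Delta^2$ paths of length two from $a$, and $v$ accounts for at least $w(v)/2$ of them. Sprouts have weight 1, so (3) follows. $\square$

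### 5.2 Traps

We first need a dead end whose numbering begins with a star.

**Lemma 5.3** *There is a partial numbering $g_0,g_1,\dots,g_\ell$ of a dead end in $\mathcal H(14)$ with $g_0=0$ and $g_i=e_i$ for $1\le i\le14$.*

**Proof.** List the vertices that do not end in $11$ by increasing number of ones. The proof of Lemma 2.1(a) applies, since erasing a 1 keeps a vertex in this set. Then list $\Gamma\times\{11\}$ by a partial numbering of $\Gamma$. For a vertex $(x,1,1)$ and an earlier vertex not ending in $11$, one of $(x,0,1)$ and $(x,1,0)$ satisfies (1). The resulting set is closed by Lemma 2.2(a). $\square$

Put $\eta=2^{-18}$ and $t_0=\lceil(1-\eta)n\rceil$. Let $0\le k\le\ell$, and let $J$ be a sequence of $\min(k,14)$ distinct directions that are fresh at time $t_0$. Write $g_i^J$ for the vertex of $\mathcal H(n)$ that has the first $|J|$ coordinates of $g_i$ in the directions $J$, and zeros elsewhere.

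A pair $(u,J)$ with $u\in C_{t_0}$ is a *$k$-trap* at time $t\ge t_0$ if the vertices of $C_t$ with a 1 in some direction of $J$ are exactly

$$u\oplus g_1^J,\ \dots,\ u\oplus g_k^J.$$

These vertices are the *members* of the trap, and $u$ is its *root*. Every vertex of $C_{t_0}$ is the root of a 0-trap. A step *hits* the trap if the new vertex has a 1 in a direction of $J$. A $k$-trap remains a $k$-trap until it is hit.

**Lemma 5.4** *Consider a family of traps at time $t$ with distinct roots.*

(a) *Their sets of directions are disjoint, and step $t$ hits at most two of them.*

(b) *If step $t$ hits a trap, the new vertex is adjacent to one of its members.*

(c) *If $k<14$, each of the $r_t$ sprouts at the root turns a $k$-trap into a $(k+1)$-trap, with the new direction appended to $J$. If $14\le k<\ell$, the vertex $u\oplus g_{k+1}^J$ is admissible and turns it into a $(k+1)$-trap. We say that these vertices* advance *the trap. No vertex advances two traps of the family.*

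**Proof.** A member or an advancing vertex determines the root: set to zero all directions that were fresh at time $t_0$. So different traps of the family share no members and no advancing vertices. They share no direction $j$ either, since $u\oplus e_j$ would be a common member.

The new vertex is $v=a\oplus e_j$ for some $a\in C_t$. A trap that it hits has $a$ as a member or $j$ as a direction. This proves (a).

For (b), let $v$ have a 1 in direction $j\in J$. A neighbor of $v$ in $C_t$ that is closer to $u\oplus e_j$ also has a 1 in direction $j$, so it is a member.

The first claim of (c) is immediate. For the second, the projection of $C_t$ to $J$ is $\{g_0,\dots,g_k\}$, and all the vertices $u\oplus g_i^J$ with $i\le k$ are in $C_t$. So (1) for $u\oplus g_{k+1}^J$ follows from (1) for $g_{k+1}$. $\square$

### 5.3 Many Traps Are Completed

Put $\gamma=1/(6\ell)$. Below, all implied constants are absolute, and $n$ is sufficiently large.

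**Proposition 5.5** *Let $\ln^2n\le\Delta\le n^\gamma$ and $T=n+(\ell-14)\lfloor n/\Delta^3\rfloor$. With probability $1-e^{-\Omega(\Delta)}$ the run reaches $C_T$, and at time $T$ there are*

1. *$\Omega(n/\Delta^{6(\ell-14)})$ $\ell$-traps with distinct roots, and*
2. *$\Omega(n)$ 14-traps with distinct roots.*

**Proof.** We divide the time from $t_0$ to $T$ into $\ell$ stages. Stage $k$ runs from $t_k$ to $t_{k+1}$ and turns some $k$-traps into $(k+1)$-traps. The parameters are

$$s_k=\lfloor\eta n/28\rfloor,\qquad t_k=t_0+ks_k,\qquad p_k=\frac1{2n}\qquad(0\le k<14),$$

$$s_k=\lfloor n/\Delta^3\rfloor,\qquad t_k=n+(k-14)s_k,\qquad p_k=\frac1{4n\Delta^3}\qquad(14\le k\le\ell).$$

Thus $t_k+s_k\le t_{k+1}$, $t_{14}=n$, and $t_\ell=T=n+o(n)$. The numbers of traps we aim for are

$$Y_0=t_0,\qquad Y_{k+1}=\lfloor s_kp_kY_k/16\rfloor.$$

This sequence decreases, with $Y_{14}=\Theta(n)$ and $Y_\ell=\Theta(n/\Delta^{6(\ell-14)})$. By the choice of $\gamma$ we have $Y_\ell\ge\Delta$.

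Call a time $t<T$ *regular* if $C_t$ has maximum degree at most $\Delta$ and, in case $t\ge n$, also $r_t\le\Delta^3$ and $W_t\ge Y_{14}/2$. At a regular time an admissible vertex exists. We *halt* the process at the first irregular time, or at time $T$. All the following estimates concern the halted process.

*One-step estimates.* By Lemma 5.2, the probability that step $t$ adds a neighbor to a given vertex of $C_t$ is at most $(r_t+2\Delta^2)/W_t$. This is at most

$$h_t=\frac1t+\frac{2\Delta^2}{t(n+1-t)}\quad(t<n),\qquad h_t=\frac1t+\frac{4\Delta^2}{Y_{14}}\quad(t\ge n).$$

The second terms sum to $O(\Delta^2\ln n/n)+O(1/\Delta)=o(1)$. Hence

$$\sum_{t<T}h_t\le2\ln n,\qquad\sum_{t_0\le t<T}h_t\le2\eta=2^{-17}.\tag{4}$$

A trap has fewer than $2^{14}$ members. By Lemma 5.4(b), step $t$ hits it with probability at most $2^{14}h_t$.

If $t_k\le t<t_k+s_k$, then step $t$ advances a given $k$-trap with probability at least $p_k$. Indeed, for $k<14$ we have $r_t\ge\eta n/2\ge2\Delta^2$, so (3) gives $r_t/W_t\ge1/(2n)$. For $k\ge14$, (3) gives $W_t\le4n\Delta^3$.

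*Three likely events.* Each of the following holds with probability $1-e^{-\Omega(\Delta)}$.

(i) *All degrees stay at most $\Delta$.* By Lemma 2.4, a vertex has at most $\log_2T\le\Delta/2$ neighbors when it is added. By (4) and Lemma 2.6 with $\mu=\Delta/4$, it later gains $\Delta/2$ or more with probability at most $e^{-\Delta/12}$. There are at most $2n$ vertices, and $\Delta\ge\ln^2n$.

(ii) *Fewer than $\Delta^3/2$ of the steps $t<n$ add fillers.* Step $t$ does so with probability at most $2\Delta^2/(n+1-t)$. These bounds sum to at most $2\Delta^2\ln n\le\Delta^3/4$, and Lemma 2.6 applies.

(iii) *For each $k<\ell$: if there are $Y_k$ $k$-traps with distinct roots at time $t_k$, and the process reaches time $t_{k+1}$, then there are $Y_{k+1}$ $(k+1)$-traps with distinct roots at that time.*

To prove this, fix at time $t_k$ a family of exactly $Y=Y_k$ such traps. Call a trap of the family *waiting* until it is first hit or advanced. Put $Z=2Y_{k+1}$, so that $Z\le s_kp_kY/8\le Y/8$.

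By (4), the conditional probabilities of hitting a waiting trap sum over the stage to at most $Y/8$. So, except with probability $e^{-Y/24}$, fewer than $Y/4$ steps do so. By Lemma 5.4(a), they hit fewer than $Y/2$ waiting traps.

Suppose that this holds, that the stage is completed, and that fewer than $Z$ waiting traps are advanced in its first $s_k$ steps. Then at least $Y/4$ traps are waiting at each of these steps. The conditional probabilities of advancing one therefore sum to at least $s_kp_kY/4\ge2Z$. By Lemma 2.6, this event has probability at most $e^{-Z/4}$.

Finally, follow the first $Z$ of the new $(k+1)$-traps from the moments they appear. The conditional probabilities of hitting one of them for the first time sum to at most $Z/8$. Except with probability $e^{-Z/24}$, fewer than $Z/2$ of them are hit before time $t_{k+1}$. This leaves $Y_{k+1}$ traps and proves (iii).

*The process is not halted early.* Assume (i)–(iii), and suppose that the process is halted at a time $t<T$. By (i) we have $t\ge n$. The number $r_n$ is one more than the number of fillers added before time $n$, so (ii) gives $r_t\le r_n\le\Delta^3$.

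By (iii) there are $Y_{14}$ 14-traps with distinct roots at time $n$. At most $2(T-n)=o(n)$ of them are hit afterwards, so at least $Y_{14}/2$ remain. Each has its own admissible advancing vertex, so $W_t\ge Y_{14}/2$. Thus $t$ is regular, a contradiction.

Hence the process reaches time $T$. At least $Y_{14}/2$ of the 14-traps are then intact, and (iii) gives $Y_\ell$ $\ell$-traps. $\square$

**Proof of Theorem 5.1(b) and (c).** The projection of $C_T$ to the directions of an $\ell$-trap is the dead end of Lemma 5.3. By Lemma 2.2, every continuation has the same projection. Traps with distinct roots have disjoint directions. So if there are $Y$ of them, every continuation of $C_T$ has at most

$$2^n(1-2^{-14})^Y$$

vertices. Taking $\Delta=n^\gamma$ gives (b). Taking $\Delta=\ln^2n$ gives (c), with $\beta=12\ell$. $\square$

### 5.4 The First $n$ Values

**Lemma 5.6** *If $A\subseteq\mathcal H(p)$ is completable and $a\in A$, then $(A\times\{0\})\cup(\{a\}\times\mathcal H(k))$ is completable.*

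**Proof.** First fill $\mathcal H(p)\times\{0\}$ along a completion of $A$. These steps are admissible, since whenever $(y,z)$ is present, so is $(y,0)$.

Then take the vectors $z\ne0$ in a standard order from $0$. For each, add the vertices $(x,z)$ with $x\ne a$ in a fixed standard order from $a$. Let $(y,z')$ be present when $(x,z)$ is added. If $y$ precedes $x$, an earlier neighbor $x'$ of $x$ is closer to $y$, and $(x',z)$ is present. Otherwise $z'$ precedes $z$. Then an earlier neighbor $z''$ of $z$ is closer to $z'$, and $(x,z'')$ is present. $\square$

**Proof of Theorem 5.1(a).** Use the halted process with $\Delta=\ln^2n$. Call a step $t<n$ *bad* if it adds a filler adjacent to a vertex that lies on a square of $C_t$.

By Lemma 2.4, adding a filler with three or more neighbors is always bad. So before the first bad step, each filler creates exactly one square. As long as fewer than $\Delta^3/2$ fillers have been added, at most $2\Delta^3$ vertices lie on squares. By Lemma 5.2, step $t$ is then the first bad step with probability at most $4\Delta^5/(t(n+1-t))$. Summing over $t$ and using (i) and (ii), we see that with probability $1-O(\Delta^5\ln n/n)$ the process reaches $C_n$ without a bad step.

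In that case the blocks of the graph $C_n$ (its bridges and maximal 2-connected subgraphs) are edges and squares, and different blocks use different directions. This follows by induction. A sprout adds a bridge in a fresh direction. A filler closes a path of length two whose ends lie on no square, so it merges two bridges into a square.

Add one sprout for each remaining fresh direction. The resulting continuation of $C_n$ is obtained from $\{0\}$ by repeatedly attaching an edge or a square at a single vertex, in directions not used before. By Lemma 5.6 it is completable. $\square$

## 6 Adding Backtracking to the TDG

The obvious repair is depth-first backtracking. When no untried admissible vertex is left, withdraw the last assignment and try another one. This always ends with a CUPBF. However, a set that is not completable may have very many continuations, and all of them will be explored.

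**Theorem 6.1** *For either choice of weights, with probability $1-e^{-\Omega(n^\gamma)}$ the TDG with depth-first backtracking visits $2^{2^{\Omega(n)}}$ different sets before it succeeds. This holds even if it remembers the sets it has visited and never enters one twice.*

**Proof.** The first descent is a run of the TDG. Assume the conclusion of Proposition 5.5 with $\Delta=n^\gamma$. Then $C_T$ is not completable, so the search visits all its continuations before it succeeds. We count some of them.

Choose one member $u_i\oplus e_{j_i}$ from each of $s=\Omega(n)$ 14-traps with distinct roots $u_i$. It is the only vertex of $C_T$ with a 1 in direction $j_i$. Let $I=\{j_1,\dots,j_s\}$. By Lemma 2.1(b), $C_T$ contains a shortest path from $u_i$ to $0$. This path is zero on $I$, because both its ends are.

For each $i$ in turn, add the vertices $x\oplus e_{j_i}$, where $x$ runs along the path after $u_i$. These steps are admissible. For a present vertex with a 0 in direction $j_i$, the neighbor $x$ satisfies (1). A present vertex with a 1 there lies earlier on the shifted path, and the previous vertex of that path satisfies (1).

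Now $0$ and all $e_j$ with $j\in I$ are present, and no present vertex has two ones in $I$. Add the remaining vectors supported in $I$ by increasing number of ones, breaking ties arbitrarily. If $v$ is the next such vector and $u$ is present, then $v_j=1$ and $u_j=0$ for some $j\in I$, and $v\oplus e_j$ is present. So $v$ is admissible.

We may stop after any subset of the vectors with $\lfloor s/2\rfloor$ ones. This gives $2^{\binom{s}{\lfloor s/2\rfloor}}=2^{2^{\Omega(n)}}$ different continuations of $C_T$. $\square$

## 7 Conclusions

1. For large $n$ the Top-Down Generator can stop after $\Theta(n)$ steps, and no sooner. It can stop after any number of steps between $cn$ and $2^n-c$. The same holds for partial shellings of the cross-polytope.

2. For both natural random choices of the next vertex, the generator fails with probability tending to 1. Its point of no return is at $(1+o(1))n$ steps.

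3. With probability tending to 1, depth-first backtracking takes doubly exponential time, although the output has only $2^n$ entries.

4. We have not determined the typical size of the final dead end. The bound of Theorem 5.1(c) uses only obstructions formed in the first $n+o(n)$ steps. Whether a random run stops after $2^{o(n)}$ steps, or even after polynomially many, remains open.

## References

Adiprasito, K. A., Benedetti, B. & Lutz, F. H. (2017), 'Extremal examples of collapsible complexes and random discrete Morse theory', *Discrete & Computational Geometry* **57**, 824–853.

Björklund, H., Petersson, V. & Vorobyov, S. (2001), Experiments with iterative improvement algorithms on completely unimodal hypercubes, Technical Report 2001-017, Department of Information Technology, Uppsala University.

Björklund, H., Sandberg, S. & Vorobyov, S. (2002), Optimization on completely unimodal hypercubes, Technical Report 2002-018, Department of Information Technology, Uppsala University.

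Bolognini, D. & Sentinelli, P. (2026), Non-extendably shellable skeleta of simplices, arXiv:2605.24732.

Chalopin, J., Chepoi, V., Moran, S. & Warmuth, M. K. (2022), 'Unlabeled sample compression schemes and corner peelings for ample and maximum classes', *Journal of Computer and System Sciences* **127**, 1–28. Statement numbers refer to arXiv:1812.02099.

Freedman, D. (1973), 'Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product', *Annals of Probability* **1**, 910–925.

Hall, H. T. (2004), Counterexamples in Discrete Geometry, PhD thesis, University of California, Berkeley.

Lofano, D. & Newman, A. (2021), 'The worst way to collapse a simplex', *Israel Journal of Mathematics* **244**, 625–647.

Schurr, I. & Szabó, T. (2004), 'Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes', *Discrete & Computational Geometry* **31**, 627–642.

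Szabó, T. & Welzl, E. (2001), Unique sink orientations of cubes, *in* '42nd IEEE FOCS', pp. 547–555.

Williamson Hoke, K. (1988), 'Completely unimodal numberings of a simple polytope', *Discrete Applied Mathematics* **20**, 69–81.

Ziegler, G. M. (1995), *Lectures on Polytopes*, Graduate Texts in Mathematics 152, Springer, New York.

Ziegler, G. M. (1998), 'Shelling polyhedral 3-balls and 4-polytopes', *Discrete & Computational Geometry* **19**, 159–174.
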